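# GENERIC MANIFOLD STRUCTURE AND WELL-POSED COORDINATES FOR MONOTONE VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization problems constrained by a monotone variational inequality that depends on $m$ real parameters and may have many solutions. Suppose first that the operator can be completed to one that is jointly monotone in the parameter and the unknown, and that the constraint map is Lipschitz, with closed convex graph and bounded range. In a separable reflexive space we prove that, after a generic affine perturbation, an explicit change of parameter gives a family with the same feasible pairs which is uniquely solvable for *every* parameter value and parametrically weakly $\alpha$-well-posed. If the constraint set is fixed and the parameter is unconstrained, the feasible set is therefore weakly homeomorphic to $\mathbb R^m$. In finite dimensions, for continuous data and almost every perturbation, the new solution map is locally Hölder of every order below $1/(m+1)$, and this number cannot be raised. Without joint monotonicity, for finite dimensional families with a fixed compact constraint set and a locally Lipschitz derivative in the parameter, a generic affine perturbation with a skew part makes the feasible set a cohomology $m$-manifold.

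*Key words and phrases:* Variational Inequalities, Well-Posedness, Equilibrium Constraints, Monotonicity, Genericity, Error Bounds.

*2020 Mathematics Subject Classification.* 49J40, 49K40, 47H05, 90C31, 90C33.

## 1. INTRODUCTION

Let $E$ be a separable reflexive Banach space and let $X\subseteq\mathbb R^m$, $m\ge1$. A leader chooses $x\in X$, and a follower answers with a solution of the monotone Variational Inequality

$$(VI)(x)\qquad u\in H(x),\quad \langle A(x,u),u-v\rangle\le0\quad\forall v\in H(x).$$

Write $T(x)$ for the solution set and $\Gamma=\{(x,u):u\in T(x)\}$. The corresponding Optimization Problem with Variational Inequality Constraints is

$$(OPVIC)\qquad \inf_{(x,u)\in\Gamma}f(x,u).$$

Del Prete, Lignola and Morgan [6], continuing [14], introduced $\alpha$-well-posedness for these problems and separated two cases. In the first, every $T(x)$ is a singleton. Parametric $\alpha$-well-posedness then makes *OPVIC* a minimization in $m$ variables through a continuous solution map, which is the starting point of implicit programming [17]. In the second case, which motivates [6], some $T(x)$ is not a singleton. For the lower level one then obtains only convergence of subsequences, and no description of $\Gamma$.

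We ask whether the second case is generically reducible to the first. The perturbations we use are

$$A(x,u)-p-Bx,\qquad p\in E^*,\quad B:\mathbb R^m\to E^*\ \text{linear}.\tag{1.1}$$

Unlike a regularization, they add no monotonicity, and a linear program remains a linear program. They do not produce uniqueness. For instance, if $A(x,u)=-x$ and $H(x)=[0,1]$, then after any small perturbation there is still an $x$ with $T(x)=[0,1]$. However, $\Gamma$ is a curve in this example, and $x+u$ is a coordinate on it. We show that this situation is typical, with no smoothness of the constraint sets and no strict monotonicity.

Call the family *coupled* if $A$ is the second component of an operator monotone in $(x,u)$. This includes operators in which prices or tolls enter additively, and convex minimum problems whose objective has a Lipschitz derivative in $x$. Our results are the following.

- Let the family be coupled, and let $H$ be Lipschitz with closed convex graph and bounded range. For generic $(p,B)$, an explicit new family, again with $m$ parameters, is parametrically weakly $\alpha$-well-posed, and its solutions are exactly the points of $\Gamma$ (Theorem 3.3). If $H$ is constant and $X=\mathbb R^m$, its solution map is a homeomorphism of $\mathbb R^m$ onto $\Gamma$ with the weak topology (Corollary 3.4).
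- If moreover $E$ is finite dimensional and the data are continuous, this map is, for almost every $(p,B)$, locally Hölder of every order below $1/(m+1)$. The threshold does not depend on $\dim E$, and it is attained in dimension $m+1$ (Theorems 3.5 and 3.6). For bounded $X$ this gives error bounds, exact penalties and rates of $\alpha$-well-posedness for *OPVIC* (Theorem 5.2).
- Let $E$ be finite dimensional, $X$ open, $H$ constant and compact, and $A$ continuous with $\partial A/\partial x$ locally Lipschitz. No coupling is assumed. If a generic skew term is added to (1.1), then $\Gamma$ is a cohomology $m$-manifold, hence a topological manifold when $m\le2$ (Theorem 4.3).

Earlier manifold theorems rest on smoothness or on a large parameter space. Kojima and Hirabayashi [13] treat stationary sets of smooth nonlinear programs under a constraint qualification and a regular value condition. In Minty's parametrization [16], which suggests our change of variable, and in the structure theorem of Kohlberg and Mertens [12], all linear perturbations are among the parameters. Generic regularity for semi-algebraic problems is studied in [7], and Hölder exact penalties for subanalytic equilibrium constraints in [15]. Bernard and Contreras [2] bound the dimension of all solution sets in a generically perturbed affine family of linear minimum problems. Jiang, He, Hong and Zhang [11] show that the usual lower level regularity conditions, when required at every $x$, can fail robustly.

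Our main tool is a covering estimate for the segments along which a monotone map is almost degenerate. It is modelled on the theorem of Ewald, Larman and Rogers [8] on segments in the boundary of a convex body, refined in [20] and [9], and it borrows their use of Macbeath regions. When $E$ is finite dimensional, $H$ is constant and $A$ is the gradient of a convex function of $u$ alone, the uniqueness in Theorem 3.3 is essentially the theorem on sharp shadow boundaries of [8, 20]. A general monotone map has no associated convex body, so we build the regions from monotonicity alone.

Section 2 introduces the new family, and Section 3 proves its well-posedness and finds the Hölder threshold. Families that are not coupled are treated in Section 4, and *OPVIC* in Section 5.

## 2. DEFINITIONS AND BACKGROUND

Euclidean norms are written $|\cdot|$. The letter $c$ denotes positive constants that may change from line to line.

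We use two classical facts on a monotone hemicontinuous operator $F$ on a nonempty closed convex subset $Z$ of a reflexive space (see [1]). The variational inequality has a solution if $Z$ is bounded or $F$ is coercive. By Minty's Lemma, $w\in Z$ is a solution if and only if $\langle Fw',w-w'\rangle\le0$ for all $w'\in Z$. In particular the solution set is convex.

**Definition 2.1.** [6, 10] For $\alpha\ge0$ and $u\in H(x)$, the *gap function* is

$$g_\alpha(x,u)=\sup_{v\in H(x)}\Big(\langle A(x,u),u-v\rangle-\frac\alpha2\|u-v\|^2\Big).$$

The family is *parametrically weakly $\alpha$-well-posed* if every $(VI)(x)$ has a unique solution, and $u_n$ converges weakly to that solution whenever $x_n\to x$, $u_n\in H(x_n)$ and $g_\alpha(x_n,u_n)\to0$.

Let $Z=\{(x,u):x\in X,\ u\in H(x)\}$, in $\mathbb R^m\times E$ normed by $(|x|^2+\|u\|^2)^{1/2}$.

**Definition 2.2.** The family is *coupled* if there is a map $C:Z\to\mathbb R^m$ such that $(C,A):Z\to\mathbb R^m\times E^*$ is monotone and hemicontinuous.

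Except in Section 4, we assume:

**(H1)** $Z$ is nonempty, closed and convex, $H(X)$ is bounded, and $H$ has nonempty values and is $L$-Lipschitz for the Hausdorff distance.

**(H2)** The family is coupled, and a map $C$ has been fixed.

The Lipschitz condition holds, for example, when $H$ is constant or $Z$ is a finite dimensional polyhedron.

**Example 2.1.** Let $K\supseteq H(X)$ be convex. The following families, and their sums, are coupled.

i) $A(x,u)=A_0(u)+Nx$, with $A_0$ monotone and hemicontinuous on $K$ and $N$ linear. Take $C=-N^*u$.

ii) $A=\partial h/\partial u$, where $h$ is $C^1$ near $X\times K$ and convex in $u$, and $\partial h/\partial x$ is $\Lambda$-Lipschitz in $x$. Take $C=\Lambda x-\partial h/\partial x$. Then $(C,A)$ is the monotone operator of the concave-convex function $h-\Lambda|x|^2/2$ (see [18]).

iii) $A$ is continuous on $X\times K$, strongly monotone in $u$ with modulus $\beta$, and $\Lambda$-Lipschitz in $x$. Take $C=\Lambda^2x/(4\beta)$.

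Let $\Omega\cong(E^*)^{m+1}$ be the space of pairs $\omega=(p,B)$. From now on $T$, $\Gamma$, $g_\alpha$ and *OPVIC* refer to the perturbed operator (1.1). A subset of $\Omega$ is *negligible* if it is contained in a countable union of closed, nowhere dense, Haar null sets. Such a set is meager and Haar null [5], and it is Lebesgue null when $\dim E<\infty$.

**Definition 2.3.** For $y\in\mathbb R^m$, $(VI)^\sharp(y)$ is the variational inequality on the fixed set $Z$ with operator

$$F_{\omega,y}(x,u)=\big(C(x,u)+x+B^*u-y,\ \ A(x,u)-p-Bx\big).$$

Its gap function at $w=(x,u)$ is denoted by $g^\sharp_\alpha(y,w)$.

The terms containing $B$ form a skew operator, so

$$\langle F_{\omega,y}w-F_{\omega,y}w',w-w'\rangle\ge|x-x'|^2.\tag{2.1}$$

Since $H(X)$ is bounded, $F_{\omega,y}$ is coercive and $(VI)^\sharp(y)$ has a solution. The first lemma shows that passing to the new family does not alter the feasible set.

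**Lemma 2.1.** *For every $\omega$, the set $\Gamma$ is the union of the solution sets of $(VI)^\sharp(y)$, $y\in\mathbb R^m$. Moreover, for each $w=(x,u)\in Z$ there is $y$ such that*

$$g_0^\sharp(y,w)\le g_0(x,u),\qquad |y-x-C(w)-B^*u|\le L\|A(w)-p-Bx\|.$$

*Proof.* Testing $(VI)^\sharp(y)$ with the points $(x,v)$, $v\in H(x)$, shows that its solutions lie in $\Gamma$. The reverse inclusion follows from the second assertion.

To prove that assertion, put $\ell=A(w)-p-Bx$ and $\mu(x')=\min_{v\in H(x')}\langle\ell,v\rangle$. By (H1), $\mu$ is convex and $L\|\ell\|$-Lipschitz on $X$. It extends to $\mathbb R^m$ with the same properties, so it has a subgradient $\xi$ at $x$ with $|\xi|\le L\|\ell\|$. For $y=x+C(w)+B^*u+\xi$ and $w'=(x',v)\in Z$,

$$\langle F_{\omega,y}w,w-w'\rangle=\xi\cdot(x'-x)+\langle\ell,u-v\rangle\le\langle\ell,u\rangle-\mu(x)=g_0(x,u).\qquad\square$$

**Lemma 2.2.** *Let $(\omega_n,y_n)$ be bounded, and let $w_n\in Z$ satisfy $g^\sharp_\alpha(y_n,w_n)\to0$, the gap being computed with $\omega_n$. Then $(w_n)$ is bounded. If $(\omega_n,y_n)\to(\omega,y)$, every weak cluster point of $(w_n)$ solves $(VI)^\sharp(y)$ for $\omega$.*

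*Proof.* We may suppose that the gaps are at most $t_n^2$, where $0<t_n\le1$ and $t_n\to0$. Fix $w=(x,u)\in Z$ and test the gap with $w_n+t_n(w-w_n)$. Together with (2.1), this gives

$$|x_n-x|^2+\langle F_{\omega_n,y_n}w,w_n-w\rangle\le t_n\Big(1+\frac\alpha2\|w_n-w\|^2\Big).$$

As $(u_n)$ is bounded, so is $(x_n)$. Passing to the limit and applying Minty's Lemma proves the second assertion. $\square$

## 3. PARAMETRIC $\alpha$-WELL-POSEDNESS OF THE NEW FAMILY

A map $J:\mathbb R^d\to\mathbb R^d$ is *firmly nonexpansive* if

$$D(a,b):=(Ja-Jb)\cdot(a-b)\ge|Ja-Jb|^2\quad\forall a,b.$$

It follows that $D(a,b)\le|a-b|^2$. The set in the next lemma lies in $\mathbb R^{2d}$, but it is only $d$-dimensional at scale $r$.

**Lemma 3.1.** *Let $J$ be firmly nonexpansive on $\mathbb R^d$ and let $0<r\le R$. The set*

$$\{(a-b,Jb):\ |a|,|b|\le R,\ D(a,b)\le r^2\}$$

*can be covered by $c(R/r)^d$ balls of radius $r$, where $c$ depends only on $d$.*

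*Proof.* For $z\in\mathbb R^d$ put

$$W_z(h)=D(z+h,z-h),\quad Q(z)=\{h:|h|\le R,\ W_z(h)\le r^2\},\quad P(z)=\tfrac12\operatorname{conv}Q(z).$$

The set $P(z)$ is compact, convex and symmetric, and it contains the ball of radius $r/4$ about $0$. The map $Oh=J(z+h)-J(z-h)$ is odd and monotone, and $W_z(h)=2\,Oh\cdot h$. In particular $W_z(th)\le tW_z(h)$ for $0\le t\le1$.

*Step 1. We claim that*

$$D(a,b)\le3r^2\qquad\forall a,b\in z+P(z).\tag{3.1}$$

Let $2k=\sum\lambda_ih_i$ be a convex combination of points of $Q(z)$. Put $o=\sum\lambda_iOh_i$ and $\gamma=\sum\lambda_iOh_i\cdot h_i\le r^2/2$. Since $O$ is odd and monotone,

$$0\le\sum_{i,j}\lambda_i\lambda_j(Oh_i+Oh_j)\cdot(h_i+h_j)=2\gamma+4\,o\cdot k,$$

$$0\le\sum_i\lambda_i(Oh_i-Ok)\cdot(h_i-k)=\gamma-o\cdot k-Ok\cdot k.$$

Hence $Ok\cdot k\le3\gamma/2$, and so $W_z\le3r^2/2$ on $P(z)$. Expanding both sides verifies the identity

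$$\sum_{\pm,\pm}D(z\pm h,z\pm k)=W_z(h)+W_z(k).$$

The four terms on the left are nonnegative, which proves (3.1).

*Step 2. Neighbouring sets $P(z)$ are comparable.* Let $v\in z+\frac12P(z)$. For $h\in\frac12P(z)$, (3.1) gives $W_v(h)\le3r^2$, so $h/3\in Q(v)\subseteq2P(v)$. Thus $P(z)\subseteq12P(v)$.

Put $M(z)=z+\frac1{24}P(z)$. If $v\in M(z)$, then $z\in v+\frac12P(v)$, and therefore also $P(v)\subseteq12P(z)$. Moreover $|Jv-Jz|\le\sqrt3\,r$ by (3.1). Consequently

$$M(z)\cap M(z')\ne\emptyset\ \Longrightarrow\ P(z)\subseteq144P(z')\ \text{ and }\ |Jz-Jz'|\le4r.\tag{3.2}$$

*Step 3. The covering.* Choose a maximal family of pairwise disjoint sets $M(z_i)$ with $|z_i|\le R$. They lie in the ball of radius $2R$, so the family is finite and $\sum_i\operatorname{vol}P(z_i)\le cR^d$.

Let $a,b$ be as in the statement and let $z$ be their midpoint. Then $a-b\in4P(z)$, and $|Jb-Jz|^2\le D(b,z)\le D(a,b)\le r^2$ by monotonicity along the segment. The set $M(z)$ meets some $M(z_i)$, so (3.2) gives

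$$(a-b,Jb)\in576P(z_i)\times\{j:|j-Jz_i|\le5r\}.$$

This product is convex, centrally symmetric, and contains a ball of radius $r$ about its centre. By comparison of volumes it is covered by $c\,r^{-d}\operatorname{vol}P(z_i)$ balls of radius $r$. Summing over $i$ completes the proof. $\square$

For $e\in E^*$, $\rho\ge1$ and $r,\varepsilon\in(0,1]$, let $N(e,\rho,r,\varepsilon)$ be the set of $\omega$ for which there are $y,y'\in\mathbb R^m$, a point $w=(x,u)\in Z$ and a solution $w'=(x',u')$ of $(VI)^\sharp(y')$ such that

$$|y'|\le\rho,\qquad|y-y'|\le r,\qquad g_0^\sharp(y,w)\le r^2,\qquad|\langle e,u-u'\rangle|\ge\varepsilon.\tag{3.3}$$

For $\beta\in\mathbb R^m$, let $e\otimes\beta$ be the map $x\mapsto(\beta\cdot x)e$.

**Proposition 3.2.** *Fix $\omega_0\in\Omega$, $e$ and $\rho$. There is $c$ such that, for all $r,\varepsilon\in(0,1]$, the set*

$$\mathcal B=\{(s,\beta)\in\mathbb R\times\mathbb R^m:\ |s|,|\beta|\le\rho,\ \ \omega_0+(se,e\otimes\beta)\in N(e,\rho,r,\varepsilon)\}$$

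*has outer Lebesgue measure at most $c\,r\,\varepsilon^{-(m+1)}$.*

*Proof.* Put $d=m+1$ and $\Phi=F_{\omega_0,0}$. For a point $w=(x,u)$ write $t=\langle e,u\rangle$.

*Step 1. A map $J$ independent of $(s,\beta)$.* For $z=(\zeta,\tau)\in\mathbb R^m\times\mathbb R$, consider the variational inequality on $Z$ with operator

$$w\mapsto\Phi w-\big(\zeta,(\tau-t)e\big).$$

It has a solution. The pair $(x,t)$ is the same for all solutions, because this operator satisfies (2.1) with $|x-x'|^2+|t-t'|^2$ on the right. Define $Jz=(x,\tau-t)$.

Suppose that $w\in Z$, $\zeta\in\mathbb R^m$ and $q\in\mathbb R$ satisfy

$$\langle\Phi w-(\zeta,qe),w-\tilde w\rangle\le\delta\qquad\forall\tilde w\in Z,\tag{3.4}$$

and put $z=(\zeta,t+q)$, $j=(x,q)$. Given $a\in\mathbb R^d$, take for $\tilde w$ a solution of the problem defining $Ja$, add the inequality of that problem tested with $w$, and use (2.1). The result is

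$$(j-Ja)\cdot(z-a)\ge|j-Ja|^2-\delta\qquad\forall a\in\mathbb R^d.\tag{3.5}$$

The case $\delta=0$ shows that $J$ is firmly nonexpansive.

*Step 2. Each point of $\mathcal B$ gives an almost degenerate segment.* Let $(s,\beta)\in\mathcal B$ and take $y,y',w,w'$ as in (3.3). Then $w$ satisfies (3.4) with

$$\zeta=y-t\beta,\qquad q=s+\beta\cdot x,\qquad\delta=r^2.$$

Likewise $w'$ satisfies (3.4) with the corresponding $\zeta',q'$ and $\delta=0$. Thus $Jz'=(x',q')$, and $|z'|\le c$ by Lemma 2.2. With $\nu=(-\beta,1)$ we have

$$s=\nu\cdot Jz',\qquad z-z'=(t-t')\nu+(y-y',q-q'),$$

$$(j-Jz')\cdot(z-z')=(x-x')\cdot(y-y')+(q-q')^2.$$

The last identity and (3.5) yield $|x-x'|^2\le r|x-x'|+r^2$. Hence

$$|x-x'|\le2r,\qquad|q-q'|\le2\rho r,\qquad(j-Jz')\cdot(z-z')\le cr^2.\tag{3.6}$$

For $\lambda\in[\varepsilon/4,\varepsilon/2]$ put $\kappa=\lambda/|t-t'|\le1/2$ and $a=z'+\kappa(z-z')$. By (3.5), $(Ja-j)\cdot(z-z')\le2r^2$. Combining this with (3.6), we obtain, for one choice of sign,

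$$D(a,z')\le cr^2,\qquad|a-z'\mp\lambda\nu|\le cr.$$

*Step 3. The measure estimate.* By Lemma 3.1 there are at most $cr^{-d}$ points $(h_i,j_i)$, independent of $\lambda,s,\beta$, such that $(\pm\lambda\nu,Jz')$ is within $cr$ of one of them.

Fix $i$ and the sign. Since the last coordinate of $\nu$ is $1$, the number $\lambda$ lies in an interval of length $cr$. Given $\lambda$, the vector $\beta$ lies in a ball of radius $cr/\varepsilon$. Given $\beta$, we have $|s-\nu\cdot j_i|\le cr$. Therefore $[\varepsilon/4,\varepsilon/2]\times\mathcal B$ is contained in a Borel set of measure at most

$$c\,r^{-d}\cdot r\cdot(r/\varepsilon)^m\cdot r=c\,r\,\varepsilon^{-m}.$$

Fubini's theorem gives the assertion. $\square$

**Theorem 3.3.** *Assume* (H1) *and* (H2). *For every $\omega$ outside a negligible set:*

i) *$(VI)^\sharp(y)$ has a unique solution $\sigma(y)$ for every $y\in\mathbb R^m$;*

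ii) *the family $\{(VI)^\sharp(y)\}$ is parametrically weakly $\alpha$-well-posed for every $\alpha\ge0$;*

iii) *$\sigma$ maps $\mathbb R^m$ onto $\Gamma$, and it is continuous for the weak topology of $\Gamma$.*

*Proof.* Let $(e_i)$ be a sequence of nonzero functionals separating the points of $E$. Let $N_{i,k}$ be the set of $\omega$ for which some $(VI)^\sharp(y)$ with $|y|\le k$ has two solutions with $|\langle e_i,u-u'\rangle|\ge1/k$. This set is closed by Lemma 2.2.

It is contained in $N(e_i,\rho,r,1/k)$ for all $\rho\ge k$ and all $r$. Letting $r\to0$ in Proposition 3.2 shows that it meets every translate of the $(m+1)$-dimensional space $\{(se_i,e_i\otimes\beta)\}$ in a Lebesgue null set. Hence $N_{i,k}$ is nowhere dense and Haar null.

Let $\omega$ lie in no $N_{i,k}$. Two solutions of $(VI)^\sharp(y)$ then have the same $u$, and they have the same $x$ by (2.1). This proves i). Assertions ii) and iii) now follow from Lemmas 2.2 and 2.1. $\square$

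**Corollary 3.4.** *Suppose in addition that $H$ is constant, and let $\omega$ be as in Theorem 3.3. Then*

$$(x,u)\mapsto x+C(x,u)+B^*u\tag{3.7}$$

*is a homeomorphism of $\{(x,u)\in\Gamma:x\in\operatorname{int}X\}$, with the weak topology, onto an open subset of $\mathbb R^m$. If $X=\mathbb R^m$, it is a homeomorphism of $\Gamma$ onto $\mathbb R^m$.*

*Proof.* Write $\sigma(y)=(x(y),u(y))$. If $x(y)\in\operatorname{int}X$, the first component of $F_{\omega,y}$ vanishes at $\sigma(y)$. So (3.7) is the inverse of the restriction of $\sigma$ to the open set $\{y:x(y)\in\operatorname{int}X\}$.

The weak topology of $Z$ is metrizable. Let $\sigma(y_n)\to\sigma(y)$ weakly, with $x(y)\in\operatorname{int}X$. By (2.1), $x(\cdot)$ is monotone, and its range is $X$. Its inverse is therefore locally bounded on $\operatorname{int}X$ (see [19, Chapter 12]), so $(y_n)$ is bounded. Every cluster point $\bar y$ satisfies $\sigma(\bar y)=\sigma(y)$, whence $\bar y=y$. $\square$

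For the minimum problems of Example 2.1 ii), the coordinate (3.7) is $(1+\Lambda)x$ minus the derivative in $x$ of the follower's perturbed objective.

**Theorem 3.5.** *Assume* (H1) *and* (H2), *with $E=\mathbb R^n$ and $(C,A)$ continuous. For almost every $\omega$, every $\theta\in(0,\frac1{m+1})$ and every $\rho$, there is $c$ such that*

$$|w-\sigma(y')|\le c\Big(|y-y'|+g_0^\sharp(y,w)^{1/2}\Big)^\theta\tag{3.8}$$

*whenever $w\in Z$, $|y'|\le\rho$ and the quantity in parentheses is at most $1$. In particular $\sigma$ is locally Hölder of order $\theta$.*

*Proof.* It suffices to treat one rational $\theta$ and one integer $\rho$. For a coordinate vector $e$, the sets $N_k=N(e,\rho,2^{-k},2^{-k\theta})$ are closed, by Lemma 2.2, the first inequality in (3.6), and the lower semicontinuity of the gap.

The series $\sum_k2^{-k(1-\theta(m+1))}$ converges. By Proposition 3.2 and the Borel–Cantelli lemma, $\limsup_kN_k$ is null in every translate of $\{(se,e\otimes\beta)\}$. By Fubini's theorem it is null in $\Omega$.

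Discard these $n$ null sets and the set of Theorem 3.3. Let $r$ be the quantity in parentheses in (3.8). For all large $k$, the inequality $r\le2^{-k}$ implies $|u-u(y')|\le\sqrt n\,2^{-k\theta}$. Since $H(X)$ is bounded, $|u-u(y')|\le cr^\theta$ for all $r\le1$. Finally $|x-x(y')|\le2r$ as in (3.6). $\square$

The threshold cannot be raised, even for an operator that does not depend on $x$.

**Theorem 3.6.** *For every $m\ge1$ there are a cube $K\subset\mathbb R^{m+1}$, a Lipschitz monotone operator $A=A(u)$ on $K$, and a nonempty open set $\mathcal U\subset\Omega$ with the following property. If $X=\mathbb R^m$, $H\equiv K$, $C=0$ and $\omega\in\mathcal U$, then the solution map of $\{(VI)^\sharp(y)\}$ is not a locally Hölder function of any order $\theta>1/(m+1)$.*

*Proof.* Put $d=m+1$ and $K=[-m-3,m+3]^d$. Let $\mathcal L$ be the set of affine functions $\ell$ on $\mathbb R^m$ with $|\ell(0)|<1$ and $|\nabla\ell|<1$. Let $\mathcal U$ consist of the pairs $(p,B)$ for which $p+B\mathbb R^m$ is the graph of some $\ell\in\mathcal L$.

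*Step 1. Choice of centres.* For large $k$ put $\varepsilon=\varepsilon_k=2^{-k^2}$ and $r=r_k=4^k\varepsilon^{m+1}$. Let $G_k$ be the set of points of $4\varepsilon\mathbb Z^m$ whose $2\varepsilon$-neighbourhood lies in $(2^{-k},2^{1-k})\times(0,1)^{m-1}$. It has at least $c2^{-k}\varepsilon^{-m}$ elements.

Choose independent uniform numbers $o_b\in[0,4\varepsilon)$, $b\in G_k$, and call the points $(b,o_b+4\varepsilon i)$, $i\in\mathbb Z$, the centres of level $k$. For a fixed $\ell$, the probability that no centre is within vertical distance $r/2$ of its graph is

$$(1-r/(4\varepsilon))^{\#G_k}\le e^{-c2^k}.$$

The set $\mathcal L$ has an $r/2$-net, for the uniform norm on $[0,1]^m$, with $e^{O(k^2)}$ elements. So for every large $k$ we can fix the $o_b$ so that the graph of *each* $\ell\in\mathcal L$ passes within vertical distance $r_k$ of a centre of level $k$. The open balls of radius $2\varepsilon_k$ about the centres, taken over all these levels, are disjoint.

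*Step 2. The operator.* Let $Sv=v_1e_d-v_de_1$, a skew map. Let $\varphi$ be $0$ on $[0,1]$ and $1$ on $[3/2,\infty)$. Let $\chi$ be $1$ on $[0,3/2]$ and $0$ on $[2,\infty)$. Both are affine on the remaining interval. Put $A(u)=u$ outside the balls. Around a centre $z$ of level $k$ put

$$A(z+\varepsilon v)=z+\varepsilon\varphi(|v|)v+2r\chi(|v|)Sv,\qquad|v|<2.$$

For $|v|<3/2$ this is a monotone radial map plus a skew map. For $3/2<|v|<2$ the symmetric part of its derivative is at least $(1-8r/\varepsilon)I$, which is positive for large $k$. The maps obtained by using finitely many levels are thus monotone and uniformly Lipschitz. They converge uniformly to $A$, which inherits both properties.

*Step 3. Failure of the Hölder estimate.* Let $\omega\in\mathcal U$ correspond to $\ell$, and put $\nu=(-\nabla\ell,1)$. Then $B^*\nu=0$ and $|S\nu|\ge1$. Choose a centre $z$ of level $k$ such that $\delta=\nu\cdot z-\ell(0)$ satisfies $|\delta|\le r$. The vectors

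$$v=\frac{\delta\,S\nu}{2r|S\nu|^2},\qquad v'=v+\frac{\nu}{2|\nu|}$$

have norm at most $1$. The points $u=z+\varepsilon v$ and $u'=z+\varepsilon v'$ lie in $K$ and satisfy $\nu\cdot A(u)=\nu\cdot A(u')=\ell(0)$. Hence $A(u)=p+Bx$ and $A(u')=p+Bx'$ for some $x,x'$. Since $B$ is injective, $|x-x'|\le cr$.

These pairs solve $(VI)^\sharp$ at $y=x+B^*u$ and $y'=x'+B^*u'$, which remain bounded as $k\to\infty$. We have

$$|y-y'|=|x-x'|\le c\,4^k\varepsilon_k^{m+1},\qquad|u-u'|=\varepsilon_k/2.$$

Letting $k\to\infty$ excludes every order $\theta>1/(m+1)$. $\square$

## 4. FAMILIES THAT ARE NOT COUPLED

In this section (H1) and (H2) are replaced by the following assumption.

**(H3)** $X\subseteq\mathbb R^m$ is open, and $H\equiv K$ is a nonempty compact convex subset of $\mathbb R^n$. The operator $A$ is continuous, monotone in $u$ and differentiable in $x$, and $A_x=\partial A/\partial x$ is locally Lipschitz on $X\times K$.

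The sets $T(x)$ and $\Gamma$ now refer to

$$\tilde A(x,u)=A(x,u)-p-Bx-Su,\qquad S^*=-S.$$

This perturbation still adds no monotonicity. The coordinate (3.7) is no longer available. We replace it by a function of two points, which plays the role of a difference of coordinates.

We write $\check H_c^*$ for Alexander–Spanier cohomology with compact supports and rational coefficients; see [4] for its standard properties.

**Definition 4.1.** [3] A finite dimensional locally compact metric space is a *cohomology $m$-manifold* if every sufficiently small open neighbourhood $V$ of each point contains an open neighbourhood $U$ with the following property. For all nonempty open $U'\subseteq U$, the image of $\check H^q_c(U')\to\check H^q_c(V)$ is zero if $q\ne m$, and is one and the same line if $q=m$.

By theorems of Wilder, a separable space of this kind is a topological manifold when $m\le2$ (see [4, Section V.16]).

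**Lemma 4.1.** *Assume* (H3), *with $X=\mathbb R^m$ and $A_x$ bounded. For $(p,B,S)$ outside a meager null set,*

$$\tilde A_x(x,u)^*(u'-u)\ne0\qquad\text{for all }x\text{ and all distinct }u,u'\in T(x).$$

*Proof.* Let $R(x,z)$ be the solution of the variational inequality on $K$ with operator $u\mapsto A(x,u)+u-z$. By strong monotonicity, $R$ is Lipschitz. If $u\in T(x)$, then $u=R(x,z)$ for $z=(I+S)u+p+Bx$.

Suppose that the conclusion fails at $x,u,u'$. Every $v\in[u,u']$ belongs to $T(x)$. The nonnegative function $\langle A(\cdot,v)-A(\cdot,u),v-u\rangle$ therefore vanishes at $x$, and so does its gradient. It follows that the conclusion fails for any two distinct points of $[u,u']$.

Since $I+S$ is invertible, we may choose these two points so that the corresponding $z,z'$ have rational $j$-th coordinates for some $j$. Call the points $u,u'$ again, and choose $k$ such that $h=u'-u$ has $h_k\ne0$. Then $u=R(x,z)$, $u'=R(x,z')$, and

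$$B^*h=A_x(x,u)^*h,\qquad Sh=z'-z-h,\qquad p=z-u-Su-Bx.$$

These equations determine the $k$-th row of $B$, the $k$-th column and row of $S$, and $p$, that is, $m+(n-1)+n$ free entries. They do so as locally Lipschitz functions of the remaining entries of $B$ and $S$, of $x$, and of the other coordinates of $z,z'$. The last two groups contain only $m+2(n-1)$ variables.

Thus the exceptional triples lie in countably many locally Lipschitz images of open sets whose dimension is one less than that of the space of triples. The union of these images is $\sigma$-compact and null, hence meager. $\square$

The next proof adapts the classical use of the diagonal class in Poincaré duality.

**Lemma 4.2.** *Let $\Gamma\subseteq\mathbb R^m\times K$ be closed, and suppose that the projection $\pi:\Gamma\to\mathbb R^m$ has nonempty convex fibres. Let $Y:\Gamma\times\Gamma\to\mathbb R^m$ be Lipschitz and vanish exactly on the diagonal, and suppose that $Y(a,b)-\Lambda(\pi b-\pi a)$ is bounded for some $\Lambda>0$. Then $\Gamma$ is a cohomology $m$-manifold.*

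*Proof.* Let $\iota$ generate $\check H^m(\mathbb R^m,\mathbb R^m\setminus\{0\})$. For $a\in\Gamma$, the classes $\tau_a=Y(a,\cdot)^*\iota$ and $\tau_a'=Y(\cdot,a)^*\iota$ are supported at $a$. They define compactly supported classes in every open neighbourhood of $a$. The map $Y(a,\cdot)$ is properly homotopic to $\pi$, and $\pi$ induces an isomorphism on $\check H_c^*$ by the Vietoris–Begle theorem. Hence

$$\tau_a\ne0\ \text{ in }\ \check H_c^m(\Gamma)\qquad\forall a\in\Gamma.\tag{4.1}$$

Let $V$ be an open neighbourhood of $a$ and $V_0\subseteq V$ a compact one. Both $|Y(a,b)|$ and $|Y(b,a)|$ are bounded away from zero for $b\notin V_0$. Since $Y$ is Lipschitz, there is an open neighbourhood $U\subseteq V_0$ of $a$ such that the segments

$$[Y(a',b),Y(a,b)]\quad\text{and}\quad[Y(b,a'),Y(b,a)]\qquad(a'\in U,\ b\notin V_0)\tag{4.2}$$

avoid $0$.

Let $\xi\in\check H_c^q(U)$, represented by a class supported in a compact subset of $U$. Let $\pi_1,\pi_2$ be the projections of $V\times\Gamma$. The class $Y^*\iota$ is supported on the diagonal. By tautness, its product with another class depends only on the restriction of that class to the diagonal. There $\pi_1^*\xi$ and $\pi_2^*\xi$ define the same compactly supported class, so

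$$\pi_1^*\xi\smile Y^*\iota=\pi_2^*\xi\smile Y^*\iota\quad\text{in }\check H_c^{q+m}(V\times\Gamma).$$

Apply the first linear homotopy of (4.2) on the left and the second on the right. The supports stay in $V_0\times V_0$, and the two sides become $\xi\times\tau_a$ and $\pm\tau_a'\times\xi$. By the Künneth formula,

$$\xi\otimes\tau_a=\pm\,\tau_a'\otimes\xi\quad\text{in }\check H_c^*(V)\otimes\check H_c^*(\Gamma).$$

In view of (4.1), the image of $\xi$ in $\check H_c^*(V)$ is a multiple of $\tau_a'$. In particular it is zero if $q\ne m$. Finally, if $U'\subseteq U$ is open and $b\in U'$, then $\tau_b\in\check H_c^m(U')$ has nonzero image in $\check H_c^m(V)$, again by (4.1). $\square$

**Theorem 4.3.** *Assume* (H3). *For $(p,B,S)$ outside a meager null set, $\Gamma$ is a cohomology $m$-manifold. If $m\le2$, it is a topological $m$-manifold.*

*Proof.* The assertion is local. Given a closed ball in $X$, choose a smooth map $\psi:\mathbb R^m\to X$ that is the identity on the ball and constant outside a compact set, and replace $A(x,u)$ by $A(\psi(x),u)$. The interiors of countably many such balls cover $X$. We may thus suppose that $X=\mathbb R^m$ and that $A_x$ is bounded and $L$-Lipschitz.

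Take $(p,B,S)$ as in Lemma 4.1 and put $\Lambda=1+L\operatorname{diam}K$. For $a=(x,u)$ and $b=(x',u')$ in $\Gamma$ define

$$Y(a,b)=\Lambda(x'-x)-\tilde A_x(x,u)^*(u'-u).$$

Monotonicity gives $\langle\tilde A(x',u),u'-u\rangle\le0$, while $\langle\tilde A(x,u),u'-u\rangle\ge0$. Subtracting and using Taylor's formula, we obtain

$$(x'-x)\cdot\tilde A_x(x,u)^*(u'-u)\le L\operatorname{diam}K\,|x'-x|^2.$$

Hence $Y(a,b)\cdot(x'-x)\ge|x'-x|^2$. If $Y(a,b)=0$, then $x=x'$, and Lemma 4.1 gives $u=u'$. The other hypotheses of Lemma 4.2 hold because $A_x$ is bounded and Lipschitz, $A$ is continuous, and each $T(x)$ is nonempty and convex. $\square$

## 5. $\alpha$-WELL-POSEDNESS FOR *OPVIC*

We return to (H1), (H2) and the perturbation (1.1). The first theorem is the announced reduction of the second case of [6] to the first. Its exceptional set does not depend on the leader's objective.

**Theorem 5.1.** *Assume* (H1) *and* (H2), *and let $\omega$ lie outside the negligible set of Theorem 3.3. For every $f:Z\to\mathbb R\cup\{+\infty\}$, OPVIC has the same value as*

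$$\inf_{y\in\mathbb R^m}f(\sigma(y)),\tag{5.1}$$

*and its solutions are the images under $\sigma$ of the solutions of (5.1). The lower level of (5.1) is parametrically weakly $\alpha$-well-posed for all $\alpha\ge0$. If $f$ is weakly sequentially continuous, then $f\circ\sigma$ is continuous.*

*Proof.* This follows from Theorem 3.3, since $\sigma(\mathbb R^m)=\Gamma$. $\square$

In finite dimensions we also obtain estimates stated entirely in terms of the original problem. They require no subanalyticity, and their exponents do not depend on the dimension of the follower's space.

**Theorem 5.2.** *Assume* (H1) *and* (H2), *with $E=\mathbb R^n$, $X$ bounded and $(C,A)$ continuous. For almost every $\omega$ the following holds. Let $\alpha=0$ and $0<\gamma<\frac1{2m+2}$, or let $\alpha>0$ and $0<\gamma<\frac1{4m+4}$. Let $f$ be Lipschitz on $Z$. Then:*

i) *there is $c$ such that $\operatorname{dist}(w,\Gamma)\le c\,g_\alpha(w)^\gamma$ for all $w\in Z$;*

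ii) *for all large $\kappa$, the minimum points of $f+\kappa g_\alpha^\gamma$ on $Z$ are exactly the solutions of OPVIC;*

iii) *for almost every $\ell\in\mathbb R^{m+n}$, OPVIC with objective $f_\ell(w)=f(w)-\ell\cdot w$ has a unique solution $w^*$, and there is $c$ such that*

$$|w-w^*|^2\le c\Big(\max\{f_\ell(w)-f_\ell(w^*),0\}+g_\alpha(w)^\gamma\Big)\qquad\forall w\in Z.$$

*In particular, $w_k\to w^*$ whenever $w_k\in Z$, $g_\alpha(w_k)\to0$ and $\limsup_kf_\ell(w_k)\le f_\ell(w^*)$.*

*Proof.* i) The set $Z$ is compact, so only small values of the gap matter. Lemma 2.1 provides $y$, in a ball independent of $w$, with $g_0^\sharp(y,w)\le g_0(w)$. By (3.8) with $y'=y$,

$$\operatorname{dist}(w,\Gamma)\le|w-\sigma(y)|\le c\,g_0(w)^{\theta/2}\qquad\text{for }0<\theta<\tfrac1{m+1}.$$

For $\alpha>0$, testing $g_\alpha$ with $u+t(v-u)$ gives $g_0\le g_\alpha/t+ct$ for $0<t\le1$. Hence $g_0\le c\,g_\alpha^{1/2}$ when $g_\alpha\le1$, and i) follows.

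ii) Let $\bar w$ be a point of the compact set $\Gamma$ nearest to $w$. By i), $f(\bar w)\le f(w)+c\,g_\alpha(w)^\gamma$. Since $g_\alpha$ vanishes exactly on $\Gamma$, every $\kappa>c$ has the required property.

iii) The function $\phi(\ell)=\max_{w\in\Gamma}(\ell\cdot w-f(w))$ is convex and Lipschitz. By Alexandrov's theorem (see [19, Chapter 13]), for almost every $\ell$ there are $w^*$ and $c$ such that

$$\phi(\ell+h)\le\phi(\ell)+h\cdot w^*+c|h|^2\qquad\forall h.$$

For $\bar w\in\Gamma$ this gives $h\cdot(\bar w-w^*)-c|h|^2\le f_\ell(\bar w)-\min_\Gamma f_\ell$. Maximizing in $h$,

$$|\bar w-w^*|^2\le4c\big(f_\ell(\bar w)-\min_\Gamma f_\ell\big).$$

So $w^*$ is the unique solution. Applying this inequality to a point of $\Gamma$ nearest to $w$, and using i), proves the estimate. $\square$

**Remark 5.3.** Theorems 3.5 and 3.6 identify $1/(m+1)$ as the critical order for $\sigma$, but do not decide the endpoint. We do not claim that the exponents in Theorem 5.2 are optimal. For $m\ge3$ we do not know whether the cohomology manifold of Theorem 4.3 is always a topological manifold.

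## REFERENCES

[1] C. BAIOCCHI AND A. CAPELO, *Variational and Quasivariational Inequalities*, John Wiley and Sons, New York, 1984.

[2] P. BERNARD AND G. CONTRERAS, A generic property of families of Lagrangian systems, *Ann. of Math.*, **167** (2008), 1099–1108.

[3] A. BOREL, *Seminar on Transformation Groups*, Princeton University Press, 1960.

[4] G.E. BREDON, *Sheaf Theory*, Second Edition, Springer, New York, 1997.

[5] J.P.R. CHRISTENSEN, On sets of Haar measure zero in abelian Polish groups, *Israel J. Math.*, **13** (1972), 255–260.

[6] I. DEL PRETE, M.B. LIGNOLA AND J. MORGAN, New concepts of well-posedness for optimization problems with variational inequality constraints, *J. Inequal. Pure Appl. Math.*, **4**(1), Article 5.

[7] D. DRUSVYATSKIY, A.D. IOFFE AND A.S. LEWIS, Generic minimizing behavior in semi-algebraic optimization, arXiv:1504.07694.

[8] G. EWALD, D.G. LARMAN AND C.A. ROGERS, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17** (1970), 1–20.

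[9] J.H.G. FU, D. POKORNÝ AND J. RATAJ, Kinematic formulas for sets defined by differences of convex functions, arXiv:1505.03388.

[10] M. FUKUSHIMA, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Programming*, **53** (1992), 99–110.

[11] X. JIANG, C. HE, M. HONG AND S. ZHANG, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409.

[12] E. KOHLBERG AND J.-F. MERTENS, On the strategic stability of equilibria, *Econometrica*, **54** (1986), 1003–1037.

[13] M. KOJIMA AND R. HIRABAYASHI, Continuous deformation of nonlinear programs, *Math. Programming Study*, **21** (1984), 150–198.

[14] M.B. LIGNOLA AND J. MORGAN, Well-posedness for optimization problems with constraints defined by variational inequalities having a unique solution, *J. Global Optim.*, **16** (2000), 57–67.

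[15] Z.Q. LUO, J.S. PANG, D. RALPH AND S.Q. WU, Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints, *Math. Programming*, **75** (1996), 19–76.

[16] G.J. MINTY, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.

[17] J. OUTRATA, M. KOČVARA AND J. ZOWE, *Nonsmooth Approach to Optimization Problems with Equilibrium Constraints*, Kluwer, Dordrecht, 1998.

[18] R.T. ROCKAFELLAR, Monotone operators associated with saddle-functions and minimax problems, *Proc. Sympos. Pure Math.*, **18**, Part 1 (1970), 241–250.

[19] R.T. ROCKAFELLAR AND R.J-B. WETS, *Variational Analysis*, Springer, Berlin, 1998.

[20] V.A. ZALGALLER, On $k$-dimensional directions singular for a convex body $F$ in $\mathbb R^n$, *Zap. Nauchn. Sem. LOMI*, **27** (1972), 67–72.
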